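\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,array}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\allowdisplaybreaks

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\Ball{\mathbb{B}}
\def\Zset{\mathcal{Z}}
\def\Qset{\mathcal{Q}}
\def\Gap{\mathop{\rm Gap}\nolimits}
\def\supp{\mathop{\rm supp}\nolimits}
\def\conv{\mathop{\rm conv}\nolimits}
\def\inner#1#2{\langle #1,#2\rangle}
\def\norm#1{\|#1\|}
\def\hG{\widehat{G}}
\def\hz{\hat z}

\newtheorem{teo}{Theorem}[section]
\newtheorem{lem}[teo]{Lemma}
\newtheorem{pro}[teo]{Proposition}
\newtheorem{assum}[teo]{Assumption}
\newtheorem{cor}[teo]{Corollary}

\title{\bfseries Federated Affine Variational Inequalities under Constraints:\\
Query Radius and Minimax Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

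\begin{document}
\maketitle

\begin{abstract}
We study stochastic affine monotone variational inequalities when $M$ devices
each make $K$ oracle calls in each of $R$ communication rounds. Dvinskikh,
Novoselov, and Gasnikov proved that, without constraints, local extragradient
benefits from both the sequential depth $KR$ and the sample budget $MKR$. They
also showed that feasibility can obstruct this rate. We determine the minimax
weak gap of the constrained problem up to absolute constants. Let $L$ be the
Lipschitz constant, $\sigma^2$ the variance, and $\Omega$ the diameter of the
feasible set, and suppose that the region where the oracle may be queried
contains a ball of radius $\rho$. For $R\ge2$ the minimax gap has order
\[
\frac{L\Omega^2}{KR}+\frac{\sigma\Omega}{\sqrt{MKR}}
+\min\left\{\frac{L\Omega^2}{R},\ \frac{\sigma\Omega}{\sqrt{KR}},\
\frac{\sigma\Omega^2}{\rho R\sqrt K}\right\}.
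\]
For $R=1$ the last entry of the minimum is absent. Thus, when queries are
unrestricted, the unconstrained rate extends to every compact convex set; two
communications suffice for this, and one does not. The upper bound uses a
proximal method whose local steps probe the linear part of the operator inside
the ball. The lower bounds hold for all randomized algorithms and lose no
logarithm in $M$. They encode polynomial secret sharing in the feasible set.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Monotone variational inequalities (VIs) give a common description of convex
programs, zero-sum games, and equilibrium problems. Affine operators already
cover matrix games and linear and quadratic programming, and in these examples
the constraints are an essential part of the problem. The basic solver is the
stochastic extragradient method (SEG) \cite{Korpelevich,Nemirovski,JNT}.

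In the intermittent-communication (IC) model \cite{WoodworthGraph,WBSS}, each
of $M$ devices makes $K$ sequential oracle calls between communications, for
$R$ rounds. Minibatch SEG uses all $MKR$ samples but makes only about $R$
updates. Single-device SEG makes about $KR$ updates but discards the samples
of the other devices. A method that uses both resources would have weak gap of
order
\begin{equation}
\label{eq:base}
\mathcal B:=\frac{L\Omega^2}{KR}+\frac{\sigma\Omega}{\sqrt{MKR}},
\end{equation}
where $L$ is the Lipschitz constant, $\sigma^2$ bounds the variance, and
$\Omega$ is the size of the comparison set.

Our starting point is the work of Dvinskikh, Novoselov, and Gasnikov
\cite{DNG}. For an \emph{unconstrained} affine VI, they show that the device
mean of Local SEG obeys a centralized recursion, and they deduce the
rate~\eqref{eq:base}. This rate cannot be improved before statistical
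saturation \cite{DNG,NDDG}. A projection destroys the averaging identity, and
projected updates are left open in \cite{DNG}. For zero-respecting methods
with feasible queries, that paper proves an additional lower bound of order
\begin{equation}
\label{eq:old}
\min\left\{\frac{L\Omega^2}{R\log(\mathrm eM)},\ \frac{\sigma^2}{LKR}\right\},
\end{equation}
with no matching method. We ask when~\eqref{eq:base} survives constraints, and
what replaces it when it does not.

One geometric parameter answers both questions. It is the radius $\rho$ of a
ball, located anywhere, on which the oracle may be queried. For $R\ge2$ the
worst-case cost of the constraints is, up to absolute constants, the additive
term
\begin{equation}
\label{eq:cost}
\mathcal C_\rho:=\min\left\{\frac{L\Omega^2}{R},\
\frac{\sigma\Omega}{\sqrt{KR}},\
\frac{\sigma\Omega^2}{\rho R\sqrt K}\right\}.
\end{equation}
The last entry is omitted when $\rho=0$ and equals zero when $\rho=\infty$.

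\paragraph{Contributions.}
Theorem~\ref{thm:minimax} gives the minimax rate for all $M$, $K$, $R$, and
$\rho$. It has three new components.
\begin{enumerate}
\item For $R\ge2$ we attain $O(\mathcal B+\mathcal C_\rho)$ on every compact
convex set. Hence the rate of \cite[Corollary~3.2]{DNG} holds under arbitrary
convex constraints whenever $\rho\ge\Omega\sqrt{M/R}$. This includes the
oracle model of that corollary, where $\rho=\infty$.
\item We prove a lower bound of order $\mathcal C_\rho$ for all randomized
algorithms. With feasible queries and no interior assumption, it
replaces~\eqref{eq:old} by $\min\{L\Omega^2/R,\sigma\Omega/\sqrt{KR}\}$. This
can be polynomially larger and contains no logarithm.
\item We show that terminal-only aggregation, which is optimal without
constraints, fails under constraints even when $\rho=\infty$. In that case one
further communication restores~\eqref{eq:base}.
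\end{enumerate}

\paragraph{Related work and scope.}
Exact averaging for quadratic minimization appears in \cite{WoodworthLocal}.
Wang and Kale \cite{WangKale} analyze unconstrained affine VIs with an
additional drift term. For composite VIs with a bounded operator they obtain
a bound with an additional term of order $R^{-2/3}$, improving on Bai and
Bullins \cite{BaiBullins}. Novoselov, Dorn, Dvinskikh, and Gasnikov
\cite{NDDG} determine the unconstrained affine minimax rate over all
randomized algorithms. They also show that, for \emph{nonlinear} operators,
the better of the two SEG baselines is optimal up to a factor $\log(2M)$.
Neither result determines the constrained affine rate.

Our method follows the variance-reduced prox-method of Carmon, Jin, Sidford,
and Tian \cite{CJST}, which builds on \cite{Nemirovski}. From it we take the
relaxed proximal inequality and the use of regularization to absorb noise
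proportional to the distance from a reference point. Pooled minibatches are
combined with local solves in \cite{NDDG}, for an exactly evaluated monotone
component, and stochastic Hessian-vector products are used for local work in
\cite{Bullins}. Here the required estimator is built from independent
bounded-variance calls, and an extragradient inner loop separates the role of
$L$ from that of $\sigma/\rho$.

Placing the noise at the frontier of a chain is the idea behind the lower
bounds in \cite{WBSS,DNG}. With Bernoulli revelation, the luckiest device
advances several links in a round, which causes the logarithms in $M$. We use
Shamir's secret sharing \cite{Shamir} instead, so that no $K$ shares reveal
the next link. Further ingredients are credited where they are used.

All results concern Euclidean geometry and a mean operator common to all
devices. The lower bounds are worst-case statements over the dimension and the
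feasible set. A particular set, or the promise that the operator has a
feasible root, may allow a better rate.

\paragraph{Organization.}
Section~\ref{sec:setting} states the model and the method.
Section~\ref{sec:main} proves the upper bound and states the minimax theorem.
Section~\ref{sec:limits} presents the two new lower bounds.
Appendix~\ref{app:lower} proves all lower bounds, and Appendix~\ref{app:seg}
proves the projected SEG estimate.

\section{Problem setting and Probing SEG}
\label{sec:setting}

This section separates the feasible set from the query set and describes a
method that uses both.

\paragraph{Notation.}
Norms are Euclidean for vectors and spectral for matrices, and
$\norm{\cdot}_{\rm F}$ is the Frobenius norm. We write $\Ball$ for the closed
unit ball, $\Pi_{\Zset}$ for the projection onto $\Zset$, and
$[N]=\{1,\ldots,N\}$. Throughout, $L,\Omega>0$, $\sigma\ge0$, and
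$M,K,R\ge1$ are integers.

\subsection{Intermittent communication}

An \emph{IC algorithm} has a random seed, independent of the instance and of
the oracle. In each of $R$ rounds, each of the $M$ devices makes at most $K$
calls. A query is a measurable function of the seed, all replies from earlier
rounds, and the same device's earlier replies in the current round. The output
$\hz$ is a measurable function of the seed and all replies. Queries take
values in a set $\Qset$, and the output takes values in a set $\Zset$. The
algorithm knows both sets and all numerical parameters. No span or
zero-respecting condition is imposed.

\subsection{Variational inequalities, oracle, and merit function}

We seek $z^\star\in\Zset$ with $\inner{G(z^\star)}{z-z^\star}\ge0$ for all
$z\in\Zset$.

\begin{assum}[Geometry]
\label{as:geometry}
The set $\Zset\subset\R^n$ is nonempty, compact, and convex, with diameter at
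most $\Omega$. The closed convex set $\Qset\supseteq\Zset$ contains a ball
$o+\rho\Ball$, where $\rho\in[0,\infty]$. The value $\rho=\infty$ means that
$\Qset=\R^n$.
\end{assum}

\begin{assum}[Affine monotone mean]
\label{as:affine}
$G(z)=Jz+q$, where $J+J^\top\succeq0$ and $\norm J\le L$.
\end{assum}

\begin{assum}[Stochastic oracle]
\label{as:oracle}
Given the history $\mathcal F$ preceding a call at $z\in\Qset$, the reply
$\hG(z)$ satisfies
\[
\E[\hG(z)\mid\mathcal F]=G(z),\qquad
\E[\norm{\hG(z)-G(z)}^2\mid\mathcal F]\le\sigma^2.
\]
Replies to simultaneous calls are conditionally independent.
\end{assum}

This is the oracle of \cite{DNG}, whose upper bound uses $\Qset=\R^n$ and
whose constrained lower bound uses $\Qset=\Zset$. Samples cannot be reused,
and replies may depend nonlinearly on the query. Accuracy is measured by the
weak gap
\[
\Gap_{\Zset}(x):=\sup_{u\in\Zset}\inner{G(u)}{x-u},\qquad x\in\Zset.
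\]
The minimax gap is
\begin{equation}
\label{eq:risk}
\mathcal E_\rho:=\sup_{n,\Zset,\Qset}\ \inf_{\text{IC algorithms}}\
\sup_{G,\hG}\ \E[\Gap_{\Zset}(\hz)],
\end{equation}
with suprema over Assumptions~\ref{as:geometry}--\ref{as:oracle}. We write
$\mathcal E_\rho^{\rm feas}$ when the outer supremum is restricted to
$\Qset=\Zset$.

\subsection{Probing SEG}

Let $0<\rho<\infty$. For $h\ne0$, two fresh calls give the \emph{probe}
\[
\widehat J[h]:=\frac{\norm h}{2\rho}
\left[\hG\Bigl(o+\rho\frac h{\norm h}\Bigr)
-\hG\Bigl(o-\rho\frac h{\norm h}\Bigr)\right],
\]
and we set $\widehat J[0]=0$. The two oracle errors are uncorrelated.
Therefore, conditionally on the past,
\begin{equation}
\label{eq:probe}
\E\widehat J[h]=Jh,\qquad
\E\norm{\widehat J[h]-Jh}^2\le\delta^2\norm h^2,\qquad
\delta:=\frac{\sigma}{\sqrt2\,\rho}.
\end{equation}
Algorithm~\ref{alg:probing} uses all devices to estimate $G$ at a reference
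point $z_t$. One device then solves a regularized problem, using probes to
evaluate the change of $G$ away from $z_t$.

\begin{algorithm}[H]
\caption{Probing SEG}
\label{alg:probing}
\begin{algorithmic}[1]
\Require $z_0\in\Zset$, horizons $T,\tau\ge1$, regularization $\alpha>0$;
put $\gamma=1/(4\alpha\tau)$
\For{$t=0,\ldots,T-1$}
  \State $g_t\gets$ mean of $MK$ replies at $z_t$ \Comment{one round}
  \State $w_0\gets z_t$
  \For{$k=0,\ldots,\tau-1$} \Comment{one round on device $1$}
    \State $x_k\gets\Pi_{\Zset}\bigl(w_k-\gamma
      (g_t+\widehat J[w_k-z_t]+\alpha(w_k-z_t))\bigr)$
    \State $w_{k+1}\gets\Pi_{\Zset}\bigl(w_k-\gamma
      (g_t+\widehat J[x_k-z_t]+\alpha(x_k-z_t))\bigr)$
  \EndFor
  \State $y_t\gets\tau^{-1}\sum_{k<\tau}x_k$
  \State $h_t\gets$ mean of $MK$ replies at $y_t$ \Comment{one round}
  \State $z_{t+1}\gets\Pi_{\Zset}\bigl(z_t-h_t/(10\alpha)\bigr)$
\EndFor
\State \Return $\widetilde z_T=T^{-1}\sum_{t<T}y_t$
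\end{algorithmic}
\end{algorithm}

The inner loop makes at most $4\tau$ calls. The output does not depend on
$h_{T-1}$, which is needed only in the analysis. Thus the method fits the IC
budget when $4\tau\le K$ and $3T-1\le R$.

\section{Main results for constrained affine VIs}
\label{sec:main}

This section analyzes the local solve, derives the weak-gap rate, and combines
it with the lower bounds. Put
\[
\xi_t:=g_t-G(z_t),\qquad \xi_t':=h_t-G(y_t),\qquad v:=\frac{\sigma^2}{MK}.
\]
By Assumption~\ref{as:oracle}, the vectors $\xi_0,\xi_0',\xi_1,\xi_1',\ldots$
are martingale differences with second moments at most $v$.

\subsection{The local proximal inequality}

The local device has only its own samples. Nevertheless, its noise leaves no
additive error in the following inequality.

\begin{lem}[Local proximal inequality]
\label{lem:local}
Let Assumptions~\ref{as:geometry}--\ref{as:oracle} hold with $0<\rho<\infty$,
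and let $\alpha\ge\max\{L/\tau,3\delta/\sqrt\tau\}$. Then $\E D_t\le0$, where
\[
D_t:=\sup_{u\in\Zset}\left[\inner{G(y_t)+\xi_t}{y_t-u}
+\frac\alpha4\norm{y_t-z_t}^2-\frac{9\alpha}2\norm{u-z_t}^2\right].
\]
\end{lem}

\begin{proof}
Condition on the history up to and including $g_t$. The inner loop is
projected SEG for
\[
F(w):=g_t+J(w-z_t)+\alpha(w-z_t)=G(w)+\xi_t+\alpha(w-z_t).
\]
This operator is $(L+\alpha)$-Lipschitz, and $\gamma(L+\alpha)\le1/2$.
By~\eqref{eq:probe}, the errors $\Delta_k,\Delta_k'$ of the two stages are
conditionally centered and satisfy
\[
\E\norm{\Delta_k}^2\le2\delta^2\E\bigl[\norm{x_k-z_t}^2+\norm{x_k-w_k}^2\bigr],
\qquad
\E\norm{\Delta_k'}^2\le\delta^2\E\norm{x_k-z_t}^2.
\]
Since $6\gamma^2\delta^2\le1/(24\tau)\le1/4$, Proposition~\ref{prop:seg},
divided by $\gamma\tau=1/(4\alpha)$, gives
\[
\E\sup_{u\in\Zset}\left[\frac1\tau\sum_{k<\tau}\inner{F(x_k)}{x_k-u}
-4\alpha\norm{u-z_t}^2\right]
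\le\frac{9\gamma\delta^2}{\tau}\sum_{k<\tau}\E\norm{x_k-z_t}^2.
\]
Now $9\gamma\delta^2\le\alpha/4$ and
$2\inner{x_k-z_t}{x_k-u}\ge\norm{x_k-z_t}^2-\norm{u-z_t}^2$. Hence
\[
\E\sup_{u\in\Zset}\left[\frac1\tau\sum_{k<\tau}
\Bigl(\inner{G(x_k)+\xi_t}{x_k-u}+\frac\alpha4\norm{x_k-z_t}^2\Bigr)
-\frac{9\alpha}2\norm{u-z_t}^2\right]\le0.
\]
The expression in parentheses is convex in $x_k$ because $J+J^\top\succeq0$.
Jensen's inequality completes the proof.
\end{proof}

\subsection{Weak-gap rate}

\begin{teo}[Weak-gap rate under constraints]
\label{thm:upper}
Let Assumptions~\ref{as:geometry}--\ref{as:oracle} hold with $0<\rho<\infty$,
and let $K\ge4$ and $R\ge2$. Run Algorithm~\ref{alg:probing} with
\[
\tau=\Bigl\lfloor\frac K4\Bigr\rfloor,\qquad
T=\Bigl\lfloor\frac{R+1}3\Bigr\rfloor,\qquad
\alpha=\max\left\{\frac L\tau,\ \frac{3\delta}{\sqrt\tau},\
\frac{\sqrt{vT}}\Omega\right\}.
\]
Then
\begin{equation}
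\label{eq:upper}
\E[\Gap_{\Zset}(\widetilde z_T)]
\le\frac{160L\Omega^2}{KR}+\frac{18\sigma\Omega}{\sqrt{MKR}}
+\frac{120\sigma\Omega^2}{\rho R\sqrt K}.
\end{equation}
\end{teo}

\begin{proof}
Fix $u\in\Zset$. The projection defining $z_{t+1}$ gives
\[
\inner{h_t}{z_{t+1}-u}\le5\alpha\bigl(\norm{z_t-u}^2-\norm{z_{t+1}-u}^2
-\norm{z_{t+1}-z_t}^2\bigr).
\]
Write $h_t=(G(y_t)+\xi_t)+(\xi_t'-\xi_t)$. The definition of $D_t$ and
Young's inequality give
\begin{align*}
\inner{G(y_t)+\xi_t}{y_t-z_{t+1}}
&\le D_t-\frac\alpha4\norm{y_t-z_t}^2+\frac{9\alpha}2\norm{z_{t+1}-z_t}^2,\\
\inner{\xi_t'-\xi_t}{y_t-z_{t+1}}
&\le\frac3{2\alpha}\norm{\xi_t'-\xi_t}^2+\frac\alpha4\norm{y_t-z_t}^2
+\frac\alpha2\norm{z_{t+1}-z_t}^2.
\end{align*}
Add the three inequalities, substitute $h_t=G(y_t)+\xi_t'$, and sum over $t$.
Since $\norm{u-z_0}\le\Omega$,
\[
\sum_{t<T}\inner{G(y_t)}{y_t-u}
\le5\alpha\Omega^2+\Omega\Bigl\|\sum_{t<T}\xi_t'\Bigr\|
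+\sum_{t<T}\Bigl(D_t+\frac3{2\alpha}\norm{\xi_t'-\xi_t}^2
+\inner{\xi_t'}{z_0-y_t}\Bigr).
\]
By monotonicity the left side is at least $T\inner{G(u)}{\widetilde z_T-u}$.
The right side does not depend on $u$, and its inner products have mean zero.
Lemma~\ref{lem:local} and the choice of $\alpha$ now yield
\[
\E[\Gap_{\Zset}(\widetilde z_T)]
\le\frac{5\alpha\Omega^2}T+\Omega\sqrt{\frac vT}+\frac{3v}\alpha
\le\frac{5L\Omega^2}{\tau T}+\frac{15\delta\Omega^2}{T\sqrt\tau}
+9\Omega\sqrt{\frac vT}.
\]
Finally, use $\tau\ge K/8$ and $T\ge R/4$.
\end{proof}

\paragraph{Recovery of the two-resource rate.}
The right side of~\eqref{eq:upper} is $O(\mathcal B)$ as soon as
\begin{equation}
\label{eq:threshold}
\rho\ge\min\bigl\{\Omega\sqrt{M/R},\ \sigma\sqrt K/L\bigr\}.
\end{equation}
For feasible queries on a Euclidean ball, where $\rho=\Omega/2$, it is
$O(\mathcal B)$ whenever $R\ge M$. The unconstrained problem of \cite{DNG} is
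also covered. If a root lies within distance $\Omega$ of $z_0$, then
$\Zset=z_0+2\Omega\Ball$ contains the root-centered comparison ball used
there. For $R\ge2$ we recover the rate of that paper, and the variance bound
is needed only on a ball of radius $O(\Omega(1+\sqrt{M/R}))$ around $z_0$.

\subsection{The minimax rate}

\begin{teo}[Minimax rate]
\label{thm:minimax}
There are absolute constants $c,C>0$ such that, for every $\rho\in[0,\infty]$,
\begin{align*}
c(\mathcal B+\mathcal C_\rho)&\le\mathcal E_\rho\le
C(\mathcal B+\mathcal C_\rho)&&\text{if }R\ge2,\\
c(\mathcal B+\mathcal C_0)&\le\mathcal E_\rho\le
C(\mathcal B+\mathcal C_0)&&\text{if }R=1.
\end{align*}
The same bounds hold for $\mathcal E_\rho^{\rm feas}$ when
$0\le\rho\le\Omega/12$.
\end{teo}

\begin{proof}
By Corollary~\ref{cor:baselines}, the better of minibatch and single-device
SEG has expected gap at most $7(\mathcal B+\mathcal C_0)$. This settles the
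upper bound for $R=1$ and for $\rho=0$. If $K\le3$, minibatch SEG has expected
gap at most $12\mathcal B$. In the remaining cases, Theorem~\ref{thm:upper}
supplies the third entry of~\eqref{eq:cost}; for $\rho=\infty$, run it with a
finite positive radius satisfying~\eqref{eq:threshold}. The best of the three
guarantees can be selected from the known parameters.

For the lower bound, Lemmas~\ref{lem:depth} and~\ref{lem:stat} give the two
terms of $\mathcal B$, and Theorem~\ref{thm:locality} gives $\mathcal C_\rho$.
These results cover both query models. When $R=1$,
Theorem~\ref{thm:oneround} gives $\mathcal C_0$ for $\mathcal E_\rho$. In the
feasible model it is not needed, since $\mathcal C_\rho=\mathcal C_0$ for
$R=1$ and $\rho\le\Omega$. The largest of three terms is at least a third of
their sum.
\end{proof}

Table~\ref{tab:summary} compares the bounds. For an example, let
$L=\Omega=\sigma=1$ and $M=K=R=s$, with feasible queries. Both baselines
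guarantee order $s^{-1}$, while~\eqref{eq:old} has order $s^{-2}$. On a ball,
Probing SEG attains the optimal order $s^{-3/2}$. Over all convex sets, the
optimal order is $s^{-1}$.

\begin{table}[t]
\centering\small
\caption{Expected weak-gap bounds for affine VIs, up to absolute constants.
The quantities $\mathcal B$ and $\mathcal C_\rho$ are defined
in~\eqref{eq:base} and~\eqref{eq:cost}. Bold rows are new.}
\label{tab:summary}
\smallskip
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{@{}lll@{}}
\toprule
Method / result & Scope & Bound\\
\midrule
\multicolumn{3}{@{}l}{\emph{Upper bounds}}\\
Minibatch SEG \cite{JNT} & any $\Zset$
& $L\Omega^2/R+\sigma\Omega/\sqrt{MKR}$\\
Single-device SEG \cite{JNT} & any $\Zset$
& $L\Omega^2/(KR)+\sigma\Omega/\sqrt{KR}$\\
Local SEG \cite{DNG,NDDG} & unconstrained & $\mathcal B$\\
\textbf{Theorem~\ref{thm:upper}} & any $\Zset$; $R\ge2$, $K\ge4$
& $\mathcal B+\sigma\Omega^2/(\rho R\sqrt K)$\\
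\midrule
\multicolumn{3}{@{}l}{\emph{Lower bounds under constraints}}\\
\cite[Theorem~4.1]{DNG} & feasible zero-respecting methods
& expression~\eqref{eq:old}\\
\textbf{Theorem~\ref{thm:locality}} & all IC algorithms
& $\mathcal C_\rho$\\
\textbf{Theorem~\ref{thm:oneround}} & all IC algorithms; $R=1$, $\rho=\infty$
& $\min\{L\Omega^2,\sigma\Omega/\sqrt K\}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Limits of local computation}
\label{sec:limits}

This section states the two obstructions created by constraints. Each hard
instance uses one fixed oracle kernel, with fresh independent randomness at
every call.

\subsection{A sharp communication-locality boundary}

\begin{teo}[Communication-locality boundary]
\label{thm:locality}
Let $0\le\rho<\infty$. In dimension $n=O(M^2K^3R^7)$ there is a product $\Zset$
of two polytopes, of diameter at most $\Omega/2$, with the following property.
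For every IC algorithm with query set $\Qset=\Zset+3\rho\Ball$, there are a
skew-symmetric linear operator and an oracle satisfying
Assumptions~\ref{as:affine} and~\ref{as:oracle} for which
\[
\E[\Gap_{\Zset}(\hz)]\ge10^{-4}\,\mathcal C_\rho.
\]
Moreover, $\mathcal E^{\rm feas}_\rho\ge10^{-4}\,\mathcal C_\rho$ whenever
$\rho\le\Omega/12$.
\end{teo}

\noindent\textit{Proof sketch.}
The vertices of each polytope encode the paths of a layered graph, and the
operator acts only along one hidden path. Each edge is labeled by a polynomial
of degree at most $K$ over a finite field, whose constant term names the next
node. At the furthest path node touched by a query, the oracle returns one
random value of this polynomial. Any $K$ such values are independent of the
constant term, so a device cannot locate the next node within a round. An
unbiased sparsification of the query prevents it from testing many nodes at
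once. With $R+2$ layers, the variance budget allows an operator of size
$\kappa\asymp\min\{L,\sigma/(\sqrt K(\rho+\Omega/\sqrt R))\}$. Missing the
last node costs a gap of order $\kappa\Omega^2/R$.
Appendix~\ref{app:locality} gives the proof.

\medskip
We note that~\eqref{eq:old} can be strengthened by applying it with the
smaller Lipschitz constant $\min\{L,\sigma\sqrt{\ell/K}/\Omega\}$, where
$\ell=\log(\mathrm eM)$. For feasible zero-respecting methods this gives order
$\min\{L\Omega^2/(R\ell),\sigma\Omega/(R\sqrt{K\ell})\}$, which is
$\mathcal C_\Omega$ up to logarithms. Theorem~\ref{thm:locality} removes the
logarithms and the restriction on the algorithm, covers every radius, and
gains a further factor of up to $\sqrt R$ for small $\rho$.

\subsection{Terminal-only aggregation}

Probing SEG pools its samples before it projects. The next result shows that
some intermediate communication is unavoidable.

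\begin{teo}[One-round lower bound]
\label{thm:oneround}
Let $R=1$. There is a compact convex set $\Zset\subset\R^n$ of diameter at most
$\Omega$ such that every IC algorithm with $\Qset=\R^n$ has
\[
\E[\Gap_{\Zset}(\hz)]\ge\frac1{256}
\min\left\{L\Omega^2,\ \frac{\sigma\Omega}{\sqrt K}\right\}
\]
on some instance satisfying Assumptions~\ref{as:affine} and~\ref{as:oracle}.
The noise of this instance does not depend on the query.
\end{teo}

\noindent\textit{Proof sketch.}
The constant term of the operator encodes a polynomial $f$. The constraints
force a good output to correlate with column $f$ of a hidden orthogonal
matrix. Each device sees at most $K$ values of $f$. All queries that the
devices could possibly make therefore span a space of dimension much smaller
than the number of polynomials. Appendix~\ref{app:oneround} gives the proof.

\begin{cor}[Two communications]
\label{cor:two}
Let $\rho=\infty$ and $R\ge2$. On every feasible set, expected gap
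$O(\mathcal B)$ is attainable with one intermediate and one terminal
communication. With terminal communication alone, the worst-case expected gap
is at least $\min\{L\Omega^2,\sigma\Omega/\sqrt{KR}\}/256$, for every $M$.
\end{cor}

\begin{proof}
Apply Theorem~\ref{thm:minimax} with two rounds of
$K\lfloor R/2\rfloor\ge KR/3$ calls, and Theorem~\ref{thm:oneround} with one
round of $KR$ calls.
\end{proof}

\section{Conclusion}

For constrained affine VIs with $R\ge2$, the minimax weak gap is
$\Theta(\mathcal B+\mathcal C_\rho)$. When the oracle is available on a large
ball, constraints do not change the unconstrained rate, although they require
a second communication. When $\rho\le\Omega/\sqrt R$, no algorithm improves in
order on the better of minibatch and single-device SEG. Between these regimes,
the best of the two baselines and Probing SEG is optimal.

The rates for a prescribed feasible set or a fixed dimension remain open here,
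as do non-Euclidean geometry and heterogeneous devices.

\appendix

\section{Affine lower-bound constructions}
\label{app:lower}

We may assume that every device makes all of its calls. Each proof bounds the
expected gap under a distribution over instances; some instance in its support
then satisfies the same bound. The word \emph{seeds} refers to the seed of the
algorithm together with the random variables drawn by the oracle at all calls.
The seeds are independent of the instance.

\subsection{Polynomial shares}
\label{app:shares}

Put $d:=2K$, let $P>d$ be prime, and regard $1,\ldots,d$ as distinct nonzero
elements of $\mathbb F_P$. Let $\mathcal P$ be the set of the $P^{K+1}$
polynomials over $\mathbb F_P$ of degree at most $K$. For $f\in\mathcal P$ and
$j\in[d]$, define vectors in $\R^{[d]\times\mathbb F_P}$ by
\[
\hat a_{f,j}:=\sqrt d\,e_{(j,f(j))},\qquad
a_f:=\frac1d\sum_{j=1}^d\hat a_{f,j}.
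\]
The next lemma records the distance of the Reed--Solomon code and the privacy
of Shamir's scheme \cite{Shamir}.

\begin{lem}[Polynomial shares]
\label{lem:shares}
\begin{enumerate}
\item[(a)] $\norm{a_f}=1$, and $0\le\inner{a_f}{a_g}\le1/2$ for $f\ne g$.
\item[(b)] For uniform $j\in[d]$ and every vector $u$,
\[
\E\hat a_{f,j}=a_f,\qquad \E\norm{\hat a_{f,j}-a_f}^2\le d,\qquad
\E\inner{\hat a_{f,j}-a_f}u^2\le\sum_{l=1}^du_{(l,f(l))}^2.
\]
\item[(c)] If $f$ is uniform on $\mathcal P$ and $S\subseteq[d]$ is a fixed set
with $|S|\le K$, then $f(0)$ is uniform and independent of $(f(j))_{j\in S}$.
\end{enumerate}
\end{lem}

\begin{proof}
The inner product in (a) is the fraction of $[d]$ on which $f$ and $g$ agree,
and distinct polynomials agree at no more than $K$ points. For (b), bound each
variance by the second moment. For (c), evaluation at $K+1$ distinct points is
a bijection from $\mathcal P$ to $\mathbb F_P^{K+1}$.
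\end{proof}

\subsection{Communication-locality construction}
\label{app:locality}

\begin{proof}[Proof of Theorem~\ref{thm:locality}]
Set
\[
N:=R+2,\qquad \eta:=\frac{\Omega}{\sqrt{48N}},\qquad b:=\eta+3\rho,\qquad
\kappa:=\min\left\{\frac L2,\ \frac\sigma{b\sqrt{18K}}\right\}.
\]
By Bertrand's postulate, choose a prime $P$ with
$12N^2MKR\le P\le24N^2MKR$.

\medskip\noindent\emph{Step 1: the feasible set.}
Divide the coordinates into cells $(i,s)\in[N]\times\mathbb F_P$, and call $i$
the layer of the cell. Cell $(i,s)$ carries variables
\[
(w_{i,s},u_{i,s},y_{i,s})\in\R\times\R^{[d]\times\mathbb F_P}\times\R.
\]
Thus $n=NP(dP+2)=O(M^2K^3R^7)$. A \emph{path} is a sequence
$\pi=(f_1,\ldots,f_N)\in\mathcal P^N$. Its \emph{path cells} are $(i,s_i)$,
$i\in[N]$, where
\[
s_1:=0,\qquad s_{i+1}:=f_i(0).
\]
Let $z^\pi$ equal $\eta(1,a_{f_i},1)$ in each path cell $(i,s_i)$ and zero
elsewhere. Write $z^\pi=(x^\pi,y^\pi)$, where $x$ collects the $w$ and $u$
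variables, and define
\[
\Zset:=\conv\{x^\pi:\pi\in\mathcal P^N\}\times
\conv\{y^\pi:\pi\in\mathcal P^N\}.
\]
Every point of $\Zset$ has norm at most $\eta\sqrt{3N}=\Omega/4$, so the
diameter is at most $\Omega/2$. On $\Zset$ we have $w_{i,s}\ge0$ and
$\sum_sw_{i,s}=\eta$ for each $i$. On $\Qset=\Zset+3\rho\Ball$ we have
\begin{equation}
\label{eq:query-bounds}
|y_{i,s}|\le b,\qquad\norm{u_{i,s}}\le b,\qquad\norm z^2\le3Nb^2.
\end{equation}

\medskip\noindent\emph{Step 2: the operator and its gap.}
For a vector $a$, define a linear map on one cell by
\[
A(a)(w,u,y):=\bigl(y,\ -ya,\ \inner au-w\bigr).
\]
It is the saddle operator of $y(w-\inner au)$ and is skew-symmetric. If
$\norm a=1$, then $\norm{A(a)}=\sqrt2$ and $\norm{A(a)}_{\rm F}^2=4$. Let
$J^\pi$ act as $\kappa A(a_{f_i})$ on each path cell $(i,s_i)$ and as zero on
all other cells. Then $G(z)=J^\pi z$ satisfies Assumption~\ref{as:affine}.

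Use $z^\pi$ as the comparison point. By skew-symmetry, for $z\in\Zset$,
\begin{equation}
\label{eq:path-gap}
\Gap_{\Zset}(z)\ge\inner{J^\pi z^\pi}z
=\kappa\eta\sum_{i=1}^N\bigl(w_{i,s_i}-\inner{a_{f_i}}{u_{i,s_i}}\bigr)
\ge\frac{\kappa\eta}2(\eta-w_{N,s_N}).
\end{equation}
Both sides of the last inequality are affine in $x$, so it suffices to check
it at $x=x^{\pi'}$. If $\pi'=\pi$, both sides vanish. Otherwise every summand
is nonnegative by Lemma~\ref{lem:shares}(a). At the first index with
$f_i'\ne f_i$, the two paths use the same cell, and the summand equals
$\eta(1-\inner{a_{f_i}}{a_{f_i'}})\ge\eta/2$. This proves~\eqref{eq:path-gap}.

\medskip\noindent\emph{Step 3: the oracle.}
A call at $z\in\Qset$ draws independent uniform variables
$U_1,\ldots,U_n\in[0,1]$ and an independent uniform index $j\in[d]$. It first
sparsifies the query by sampling according to squared magnitude, as in
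\cite{AM}. With $\theta^2:=b^2/N$ and $p_k:=\min\{1,z_k^2/\theta^2\}$, put
\[
\tilde z_k:=\begin{cases}z_k/p_k,&U_k<p_k,\\0,&\text{otherwise.}\end{cases}
\]
The coordinates of $\tilde z$ are independent, and
by~\eqref{eq:query-bounds},
\begin{equation}
\label{eq:sparse}
\E\tilde z=z,\qquad\E(\tilde z_k-z_k)^2\le\theta^2,\qquad
\E|\supp\tilde z|\le\norm z^2/\theta^2\le3N^2.
\end{equation}
If $\tilde z$ vanishes on all path cells, the reply is $0=J^\pi\tilde z$.
Otherwise let $I$ be the largest $i$ for which $\tilde z$ is nonzero on cell
$(i,s_i)$. The reply is computed as $J^\pi\tilde z$, except that on cell
$(I,s_I)$ the map $A(a_{f_I})$ is replaced by $A(\hat a_{f_I,j})$.

Since $A(a)$ is affine in $a$, Lemma~\ref{lem:shares}(b) gives
$\E[\hG(z)\mid\tilde z]=J^\pi\tilde z$. Hence the oracle is unbiased, and
\[
\E\norm{\hG(z)-J^\pi z}^2
=\E\norm{J^\pi(\tilde z-z)}^2+\E\norm{\hG(z)-J^\pi\tilde z}^2.
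\]
The first term is at most $\norm{J^\pi}_{\rm F}^2\theta^2=4\kappa^2b^2$. For
the second, introduce the nonnegative quadratic forms
\[
H_i(z):=d\,y_{i,s_i}^2+\sum_{l=1}^d(u_{i,s_i})_{(l,f_i(l))}^2.
\]
Lemma~\ref{lem:shares}(b), \eqref{eq:query-bounds}, and~\eqref{eq:sparse} give
\begin{align*}
\E\norm{\hG(z)-J^\pi\tilde z}^2
&\le\kappa^2\E\max_iH_i(\tilde z)
\le2\kappa^2\max_iH_i(z)+2\kappa^2\sum_i\E H_i(\tilde z-z)\\
&\le2(d+1)\kappa^2b^2+4dN\kappa^2\theta^2=(6d+2)\kappa^2b^2.
\end{align*}
The total variance is at most
$6(d+1)\kappa^2b^2\le18K\kappa^2b^2\le\sigma^2$. Thus
Assumption~\ref{as:oracle} holds.

\medskip\noindent\emph{Step 4: one layer per round.}
Draw $f_1,\ldots,f_N$ independently and uniformly. Define a \emph{reference
run} of the algorithm with the same path and seeds and one change: in round
$r$, the entries of $\tilde z$ in layers $i>r$ are set to zero before $I$ and
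the reply are computed. Call a round-$r$ query of the reference run
\emph{early} if its $\tilde z$, before this truncation, is nonzero on a path
cell $(i,s_i)$ with $i>r$. A reply depends on $\tilde z$ only through the path
cells. By induction over the calls, the true and reference runs coincide if no
query is early.

Fix the seeds. The polynomials $f_1,\ldots,f_{r-1}$ determine
$s_1,\ldots,s_r$. In round $r$ of the reference run, layer $r$ contributes to
a reply only when $I=r$. Such a round-$r$ reply is therefore determined by the
query, by $f_1,\ldots,f_{r-1}$, and by the single value $f_r(j)$, where $j$ is
the fixed index of that call. Induction gives two facts about the reference
run.
\begin{enumerate}
\item[(i)] All replies through round $r$ are functions of $f_1,\ldots,f_r$.
\item[(ii)] The sparsified queries of any one device in round $r$ are
functions of $f_1,\ldots,f_{r-1}$ and of the values of $f_r$ on a fixed subset
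of $[d]$ of size at most $K$.
\end{enumerate}
For each $i>r$, the key $s_i=f_{i-1}(0)$ is uniform and independent of the
variables listed in (ii). For $i=r+1$ this follows from
Lemma~\ref{lem:shares}(c), and for $i>r+1$ from independence of the
polynomials. Given those variables, a query is thus early with probability at
most $|\supp\tilde z|/P$.

Now average over the seeds. Every reference query lies in $\Qset$ and is
independent of the variables $U_k$ of its own call, so~\eqref{eq:sparse}
applies. A union bound over the $MKR$ calls shows that the two runs differ
with probability at most $3N^2MKR/P\le1/4$.

By (i), the reference output is independent of $s_N=f_{R+1}(0)$. Its
coordinates $w_{N,s}$ sum to $\eta$, so its coordinate $w_{N,s_N}$ has mean
$\eta/P$. The true output therefore satisfies
$\E\hat w_{N,s_N}\le\eta/4+\eta/P\le\eta/2$. By~\eqref{eq:path-gap},
\begin{equation}
\label{eq:final}
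\E[\Gap_{\Zset}(\hz)]\ge\E\inner{J^\pi z^\pi}{\hz}\ge\frac{\kappa\eta^2}4.
\end{equation}
Since $N\le3R$ and $b\le4\max\{\Omega/\sqrt R,\rho\}$,
\[
\frac{\kappa\eta^2}4\ge\frac{\Omega^2}{576R}\cdot\frac1{17}
\min\left\{L,\ \frac{\sigma}{\sqrt K\max\{\Omega/\sqrt R,\rho\}}\right\}
\ge10^{-4}\,\mathcal C_\rho.
\]

\medskip\noindent\emph{Step 5: feasible queries.}
Let $\rho\le\Omega/12$ and define
\[
\Zset':=\{(z+h,t):z\in\Zset,\ \norm h\le t\le3\rho\}\subset\R^{n+1}.
\]
The set $\{(h,t):\norm h\le t\le3\rho\}$ is convex, lies in the ball of radius
$3\rho$ around $(0,3\rho)$, and contains the ball of radius $\rho$ around
$(0,2\rho)$. Hence $\Zset'$ is compact and convex, contains a ball of radius
$\rho$, and has diameter at most $\Omega/2+6\rho\le\Omega$.

Put $G'(z,t):=(J^\pi z,\Lambda)$, where
$\Lambda:=\norm{J^\pi z^\pi}=\kappa\eta\sqrt{2N}$ does not depend on $\pi$, and
append $\Lambda$ to each oracle reply. For $(\hz,\hat t)\in\Zset'$ we have
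$\norm{\hz-\Pi_{\Zset}\hz}\le\hat t$. The comparison point $(z^\pi,0)$ gives
\[
\Gap_{\Zset'}(\hz,\hat t)\ge\inner{J^\pi z^\pi}{\hz}+\Lambda\hat t
\ge\inner{J^\pi z^\pi}{\Pi_{\Zset}\hz}.
\]
An algorithm with queries in $\Zset'$ induces an algorithm with queries in
$\Zset+3\rho\Ball$ and output $\Pi_{\Zset}\hz$. The second inequality
in~\eqref{eq:final} applies to it and finishes the proof.
\end{proof}

\subsection{Hidden rotations}

The next lemma rests on the standard conditioning property of Haar measure;
see \cite{DEM} for its use in matrix-vector lower bounds.

\begin{lem}[Hidden rotation]
\label{lem:haar}
Let $O$ be a Haar orthogonal $p\times p$ matrix, independent of a
$\sigma$-field $\mathcal G_0$, and let $0\le l\le\nu<p$. For $k\in[l]$, let
$v_k\in\R^p$ be $\mathcal G_{k-1}$-measurable, and let $\mathcal G_k$ be
generated by $\mathcal G_{k-1}$ and $Ov_k$. Let $\Pi$ be the orthogonal
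projection onto the span of $v_1,\ldots,v_l$. For every
$\mathcal G_0$-measurable unit vector $w$ and every $\mathcal G_l$-measurable
orthogonal projection $\Pi'$ of rank at most $\nu$,
\[
\E\norm{\Pi'Ow}^2\le\E\norm{\Pi w}^2+\frac\nu{p-\nu}.
\]
\end{lem}

\begin{proof}
Let $V_k$ be the span of $v_1,\ldots,v_k$. Given $\mathcal G_k$, the matrix $O$
is known on $V_k$ and is a uniformly distributed isometry from $V_k^\perp$
onto $(OV_k)^\perp$. This follows by induction, because a uniform isometry
conditioned on the image of one fixed vector remains uniform between the
orthogonal complements. Thus, given $\mathcal G_l$, the vector $O\Pi w$ is
known, while $O(I-\Pi)w$ is centered with covariance at most $I/(p-\nu)$.
Expand $\norm{\Pi'Ow}^2$ and take conditional expectations.
\end{proof}

\subsection{One-round construction}
\label{app:oneround}

\begin{proof}[Proof of Theorem~\ref{thm:oneround}]
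Put $\nu:=MK$, choose a prime $P\ge64\nu$, and let
$p:=|\mathcal P|=P^{K+1}$. Set
\[
\eta:=\frac\Omega4,\qquad
\kappa:=\min\left\{\frac L2,\ \frac\sigma{\eta\sqrt{8K}}\right\}.
\]
For $z=(u,v,x)\in\R^{[d]\times\mathbb F_P}\times\R^{\mathcal P}\times
\R^{\mathcal P}$, define
\[
\Zset:=\conv\{\eta(a_g,e_g):g\in\mathcal P\}\times\eta\Ball,\qquad
G(z):=\kappa(-2\eta a_f,\ v,\ x-Ov).
\]
Here $f$ is uniform on $\mathcal P$ and $O$ is an independent Haar orthogonal
matrix. The diameter of $\Zset$ is at most $2\sqrt3\eta<\Omega$. The operator
is $2\kappa$-Lipschitz, and it is monotone because
$\norm v^2+\norm x^2\ge\inner{Ov}x$. The oracle replaces $a_f$ by
$\hat a_{f,j}$ for a fresh uniform $j\in[d]$. It is unbiased, with variance at
most $4\kappa^2\eta^2d\le\sigma^2$.

The comparison point $\eta(a_f,e_f,Oe_f/2)\in\Zset$ gives, for $z\in\Zset$,
\[
\Gap_{\Zset}(z)\ge\kappa\eta\Bigl[2(\eta-\inner{a_f}u)+(v_f-\eta)
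+\frac\eta4-\frac12\inner{Oe_f}x\Bigr].
\]
The sum of the first two terms in brackets is affine in $(u,v)$. It is
nonnegative at every point $\eta(a_g,e_g)$ by Lemma~\ref{lem:shares}(a), and
hence on $\Zset$. If $\Pi'$ projects onto the span of the output block
$\hat x$, we obtain
\begin{equation}
\label{eq:one-gap}
\Gap_{\Zset}(\hz)\ge\kappa\eta^2\Bigl(\frac14-\frac12\norm{\Pi'Oe_f}\Bigr).
\end{equation}

Let $\Pi$ project onto the span of the $v$-blocks of the $\nu$ queries. We
bound $\norm{\Pi e_f}$ by counting the possible views of each device, as in
simultaneous-message lower bounds \cite{BGKL}. Fix $O$ and the seeds. The
queries of one device depend on $f$ only through at most $K$ values at fixed
points. As $f$ varies, each of the $\nu$ queries therefore takes at most $P^K$
values. The $v$-blocks of all these values span a subspace $W$ that does not
depend on $f$, with $\dim W\le\nu P^K$. Consequently,
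\[
\E_f\norm{\Pi e_f}^2\le\frac1p\sum_{g\in\mathcal P}\norm{\Pi_We_g}^2
=\frac{\dim W}p\le\frac\nu P\le\frac1{64}.
\]
Apply Lemma~\ref{lem:haar} with $\mathcal G_0$ generated by $f$ and the seeds,
listing the queries in time order. It gives
$\E\norm{\Pi'Oe_f}^2\le1/64+1/63<1/16$. By~\eqref{eq:one-gap} and Jensen's
inequality, the expected gap is at least $\kappa\eta^2/8$, which implies the
claim.
\end{proof}

\subsection{Depth and statistical obstructions}

The two terms of $\mathcal B$ are known obstructions. Their unconstrained
versions appear in \cite[Theorem~3.4]{DNG} and, with the depth term for all
randomized algorithms, in \cite[Section~3]{NDDG}. We include short proofs for
the model~\eqref{eq:risk}. Both use $\Zset=(\Omega/2)\Ball$ and allow queries
anywhere, so they also apply to algorithms with feasible queries.

\begin{lem}[Depth]
\label{lem:depth}
In a sufficiently large dimension, every IC algorithm has expected gap at
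least $L\Omega^2/(3072KR)$ on some noiseless instance.
\end{lem}

\begin{proof}
Put $D:=KR$, $\nu:=MD$, $p:=(2D+3)\nu$, $\lambda:=1-1/(4D)$, and
$\eta^2:=\Omega^2/(12D)$. Write $z=(z_0,\ldots,z_{2D})$ with blocks in $\R^p$.
Draw independent Haar matrices $O_1,\ldots,O_{2D}$, fix a unit vector $w_0$,
and let $w_i:=O_iw_{i-1}$. Define
\[
G(z)_0:=\tfrac L2(z_0-\eta w_0),\qquad
G(z)_i:=\tfrac L2(z_i-\lambda O_iz_{i-1})\quad(i\ge1).
\]
This operator is $L$-Lipschitz and $L/(8D)$-strongly monotone. Its root has
blocks $z^\star_i=\eta\lambda^iw_i$ and lies in $\Zset$. The comparison point
$(\hz+z^\star)/2$ gives
$\Gap_{\Zset}(\hz)\ge L\norm{\hz-z^\star}^2/(32D)$.

Let $\mathcal H_t$ be generated by the seed and the first $t$ replies of all
devices, for $0\le t\le D$. Let $\beta(i,t)$ be the supremum of
$\E\norm{\Pi'w_i}^2$ over $\mathcal H_t$-measurable orthogonal projections of
rank at most $\nu$. For $i\ge1$, apply Lemma~\ref{lem:haar} to $O_i$ and
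$w=w_{i-1}$. Take $\mathcal G_0$ to be generated by the seed and the other
matrices, and take as vectors the blocks $i-1$ of the first $t$ queries of all
devices. For $t\ge1$ these queries are $\mathcal H_{t-1}$-measurable. Hence
\[
\beta(i,0)\le\frac\nu{p-\nu},\qquad
\beta(i,t)\le\beta(i-1,t-1)+\frac\nu{p-\nu}.
\]
For $i>D$ it follows that $\beta(i,D)\le(D+1)\nu/(p-\nu)=1/2$. Projecting onto
the span of $\hz_i$ and using $\lambda^i\ge1/2$, we get
$\E\norm{\hz_i-z^\star_i}^2\ge\eta^2/8$. Summing over $D<i\le2D$ gives
$\E\norm{\hz-z^\star}^2\ge\Omega^2/96$.
\end{proof}

\begin{lem}[Sampling]
\label{lem:stat}
In dimension one, every IC algorithm has expected gap at least
$\sigma\Omega/(8\sqrt{MKR})$ on some instance.
\end{lem}

\begin{proof}
Assume $\sigma>0$. Let $G\equiv\pm a$ with $a:=\sigma/(2\sqrt{MKR})$, and add
independent $\mathcal N(0,\sigma^2)$ noise. The relative entropy between the
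two transcripts is $MKR(2a)^2/(2\sigma^2)=1/2$. By Pinsker's inequality, their
total variation distance is at most $1/2$, so
$|\E_+\hz-\E_-\hz|\le\Omega/2$. The gaps equal $a(\Omega/2\pm\hz)$, and the
average of their expectations is at least $a\Omega/4$.
\end{proof}

\section{Projected stochastic extragradient estimate}
\label{app:seg}

The following form of the standard estimate \cite{Nemirovski,JNT} keeps the
distance to the comparison point inside the supremum. It also retains a
negative term that Lemma~\ref{lem:local} needs.

\begin{pro}[Projected SEG with adapted errors]
\label{prop:seg}
Let $F$ be $L_F$-Lipschitz on $\Zset$, let $0<\gamma\le1/(2L_F)$, and fix
$w_0\in\Zset$. For $k=0,\ldots,\tau-1$, put
\[
x_k=\Pi_{\Zset}\bigl(w_k-\gamma(F(w_k)+\Delta_k)\bigr),\qquad
w_{k+1}=\Pi_{\Zset}\bigl(w_k-\gamma(F(x_k)+\Delta_k')\bigr).
\]
Suppose that the errors are square integrable and that $\Delta_k'$ is centered
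given $\Delta_k$ and all earlier errors. Then
\begin{multline*}
\E\sup_{u\in\Zset}\Bigl[\gamma\sum_{k<\tau}\inner{F(x_k)}{x_k-u}
-\norm{u-w_0}^2\Bigr]\\
\le\sum_{k<\tau}\E\Bigl[3\gamma^2\bigl(\norm{\Delta_k}^2
+\norm{\Delta_k'}^2\bigr)-\frac14\norm{x_k-w_k}^2\Bigr].
\end{multline*}
\end{pro}

\begin{proof}
Write $g=F(w_k)+\Delta_k$ and $h=F(x_k)+\Delta_k'$. The two projections and
Young's inequality give, for $u\in\Zset$,
\begin{align*}
2\gamma\inner h{w_{k+1}-u}
&\le\norm{w_k-u}^2-\norm{w_{k+1}-u}^2-\norm{w_{k+1}-w_k}^2,\\
2\gamma\inner g{x_k-w_{k+1}}
&\le\norm{w_{k+1}-w_k}^2-\norm{x_k-w_{k+1}}^2-\norm{x_k-w_k}^2,\\
2\gamma\inner{h-g}{x_k-w_{k+1}}
&\le\gamma^2\norm{h-g}^2+\norm{x_k-w_{k+1}}^2.
\end{align*}
Moreover, $\gamma^2\norm{h-g}^2\le\frac12\norm{x_k-w_k}^2
+4\gamma^2(\norm{\Delta_k}^2+\norm{\Delta_k'}^2)$. Adding these bounds and
summing over $k$ yields
\begin{align*}
\gamma\sum_k\inner{F(x_k)}{x_k-u}
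&\le\frac12\norm{u-w_0}^2+\gamma\sum_k\inner{\Delta_k'}{u-x_k}\\
&\quad+\sum_k\Bigl[2\gamma^2\bigl(\norm{\Delta_k}^2+\norm{\Delta_k'}^2\bigr)
-\frac14\norm{x_k-w_k}^2\Bigr].
\end{align*}
A second use of Young's inequality gives
\[
\gamma\sum_k\inner{\Delta_k'}{u-x_k}
\le\frac12\norm{u-w_0}^2+\frac{\gamma^2}2\Bigl\|\sum_k\Delta_k'\Bigr\|^2
+\gamma\sum_k\inner{\Delta_k'}{w_0-x_k}.
\]
The last sum has mean zero, and
$\E\norm{\sum_k\Delta_k'}^2=\sum_k\E\norm{\Delta_k'}^2$. Move
$\norm{u-w_0}^2$ to the left, take the supremum over $u$, and take
expectations.
\end{proof}

\begin{cor}[Standard baselines]
\label{cor:baselines}
Under Assumptions~\ref{as:geometry}--\ref{as:oracle}, minibatch SEG and
single-device SEG make only feasible queries and have expected gaps at most
\[
\frac{4L\Omega^2}R+\frac{7\sigma\Omega}{\sqrt{MKR}}
\qquad\text{and}\qquad
\frac{4L\Omega^2}{KR}+\frac{7\sigma\Omega}{\sqrt{KR}},
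\]
respectively.
\end{cor}

\begin{proof}
Apply Proposition~\ref{prop:seg} with $F=G$ and errors of second moment at
most $V$. Choose $\gamma=\min\{1/(2L),\Omega/\sqrt{6V\tau}\}$, omitting the
second entry if $V=0$. By monotonicity, the mean of the points $x_k$ has
expected gap at most
\[
\frac{\Omega^2}{\gamma\tau}+6\gamma V
\le\frac{2L\Omega^2}\tau+2\Omega\sqrt{\frac{6V}\tau}.
\]
Computing this mean takes $2\tau-1$ oracle stages. For minibatch SEG take
$\tau=\lceil R/2\rceil$ and $V=\sigma^2/(MK)$. For single-device SEG take
$\tau=\lceil KR/2\rceil$ and $V=\sigma^2$.
\end{proof}

\end{document}
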